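\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{te}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{A}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\AAA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mc}{\mathbf{c}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mz}{\mathbf{z}}

\begin{document}

\title{EFIX Revisited: A Short Proof of Exact Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EFIX is a distributed quadratic penalty method due to Jakoveti\'c, Kreji\'c
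and Krklec Jerinki\'c. Its main convergence theorem says that, for strongly
convex quadratic costs, the iterates either are unbounded or converge to the
exact solution. We derive this theorem from one linear identity and one scalar
recursion, without residual estimates, subsequences or limits of multipliers.
The argument also shows that the unbounded case never occurs, whatever the
starting point. A few further lines recover the $\mathcal{O}(\epsilon^{-1})$
complexity bound and the convergence theorem for generic strongly convex costs.
\end{abstract}

\section{Introduction}

Let $N\ge 2$ nodes of a connected network cooperate in solving
\begin{equation}\label{prob}
\min_{y\in\RR^n} f(y)=\sum_{i=1}^N f_i(y),
\end{equation}
where the strongly convex cost $f_i:\RR^n\to\RR$ is known to node $i$ only.

With a constant step size, the distributed gradient method in general reaches
only a neighbourhood of the solution \cite{yuan}. Known remedies include a
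correction of the iteration \cite{extra}, gradient tracking \cite{quli}, and a
growing penalty on disagreement between nodes \cite{li}. The EFIX method of
Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{efix} is of the last kind.
For each value of the penalty parameter it applies a prescribed number of
Jacobi Over-Relaxation (JOR) steps to a linear system.

The main result of \cite{efix}, Theorem 3.1 there, concerns quadratic costs and
states that the iterates are unbounded or converge to the solution. Its proof
adapts the classical analysis of penalty methods \cite{nocedal}. A lemma first
propagates a bound on the gradient of the penalty function from one outer
iteration to the next. An accumulation point is then shown to be feasible.
Since the Linear Independence Constraint Qualification (LICQ) fails, the
multiplier estimates are bounded through an eigenvalue decomposition. A second
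subsequence yields the KKT conditions, and uniqueness of the solution gives
convergence. A later accumulation point theorem \cite[Section 6]{dinas} is
modelled on this one.

The proof given here needs none of these steps. Each inner loop contracts
towards a point that lies within $\mathcal{O}(1/\theta)$ of the solution, where
$\theta$ is the penalty parameter. The distance to the solution therefore obeys
a scalar recursion, which drives it to zero. The conclusion is also stronger.
Boundedness is proved, and the starting point need not pass the gradient test
that the induction in \cite{efix} tacitly requires. In addition, we show that
the inner iteration count may be computed from the spectral radius of the JOR
matrix in place of its norm. This matters, because the norm condition of
\cite{efix} can hold only if all nodes have the same self-weight.

The ingredients have a history. Error bounds for the penalty approximation of a
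quadratic problem on a subspace were given by Dost\'al \cite{dostal}. For
networks, the $\mathcal{O}(1/\theta)$ bound is due to Yuan, Ling and Yin
\cite{yuan}. It is quoted in \cite{efix} and combined there with the gradient
lemma to obtain a rate for one particular choice of tolerances. Larsson and
Michelusi \cite{lm} gave a simpler derivation, and they analyze the distributed
gradient method by separating the contraction from the position of its fixed
point, as we do for EFIX. A first order expansion of the fixed point is in
\cite{vmd}. Our two-line derivation of the bound borrows the monotonicity trick
used to estimate resolvents of monotone operators \cite[Chapter II]{brezis}.
Thus the bound itself is not new. Our contribution is the short route from the
definition of EFIX to its convergence, with the strengthenings just listed. No
result of the cited papers is used in the proofs.

Section 2 fixes the notation. Section 3 contains the proof for quadratic costs
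and its consequences, Section 4 treats generic costs, and Section 5 concludes.

\section{Preliminaries}

We keep the notation of \cite{efix}. A vector
$\mx=(x_1;\ldots;x_N)\in\RR^{nN}$ has blocks $x_i\in\RR^n$, and it is a
\emph{consensus vector} if all its blocks are equal. The identity matrices on
$\RR^n$ and $\RR^{nN}$ are $I$ and $\II$, and $\|\cdot\|$ is the Euclidean
norm or the matrix norm it induces.

\begin{ass}\label{A1}
The network is undirected and connected. Its weight matrix
$W\in\RR^{N\times N}$ is symmetric and doubly stochastic, with $w_{ij}>0$
exactly when $i=j$ or the nodes $i,j$ are neighbours.
\end{ass}

\begin{ass}\label{A2}
The costs $f_1,\ldots,f_N$ are $\mu$-strongly convex, $\mu>0$.
\end{ass}

Put $\LL=\II-W\otimes I$, so that $\|\LL\|\le2$ and
$\mx^T\LL\mx=\frac12\sum_{i,j}w_{ij}\|x_i-x_j\|^2$. Hence $\LL$ is positive
semidefinite and its kernel consists of the consensus vectors. By symmetry,
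\emph{its range consists of the vectors whose blocks sum to zero}. If $y^*$ is
the solution of \eqref{prob}, then $\mx^*=(y^*;\ldots;y^*)$ is the unique
solution of
\begin{equation}\label{cons}
\min_{\mx\in\RR^{nN}} F(\mx):=\sum_{i=1}^N f_i(x_i)
\quad\mbox{subject to}\quad \LL^{1/2}\mx=0 .
\end{equation}
The associated penalty function is
$\Phi_\theta(\mx)=F(\mx)+\frac{\theta}{2}\mx^T\LL\mx$. Throughout, the penalty
parameters $\theta_s$ and the tolerances $\varepsilon_s$, $s\ge0$, are positive
and satisfy
\[
\theta_s\to\infty,\qquad \varepsilon_s\to0 .
\]

\section{EFIX-Q: Quadratic problems}

In this section $f_i(y)=\frac12(y-b_i)^TB_{ii}(y-b_i)$ with symmetric $B_{ii}$.
Define
\[
\BB=\mathrm{diag}(B_{11},\ldots,B_{NN}),\quad L=\|\BB\|,\quad
\mc=\BB(b_1;\ldots;b_N),\quad \bar c=\|\mc\| .
\]
Then $\nabla F(\mx)=\BB\mx-\mc$, and $\Phi_{\theta_s}$ is minimized at
\[
\bu^s=\AAA_s^{-1}\mc,\qquad\mbox{where}\quad
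\AAA_s=\BB+\theta_s\LL\succeq\mu\II .
\]
Let $\DD_s$ be the diagonal part of $\AAA_s$ and $\bar w=\max_i w_{ii}<1$. The
JOR matrix for this system is
\begin{equation}\label{jor}
\MM_s=\II-q_s\DD_s^{-1}\AAA_s,\qquad
0<q_s<\frac{2\theta_s(1-\bar w)}{L+2\theta_s}.
\end{equation}

\noindent{\bf Algorithm EFIX-Q} \cite{efix}.
Choose $\mx^0\in\RR^{nN}$. For $s=0,1,\ldots$ do the following.
\begin{itemize}
\item[S1] Starting from $\mz^0=\mx^s$, perform $k(s)$ steps of
\[
\mz^{k+1}=\mz^k-q_{s+1}\DD_{s+1}^{-1}(\AAA_{s+1}\mz^k-\mc).
\]
\item[S2] Set $\mx^{s+1}=\mz^{k(s)}$.
\end{itemize}
The number of inner steps prescribed in \cite[(14)]{efix} is
\begin{equation}\label{ks}
k(s)=\left\lceil\left|\frac{\log\eta_s}{\log\rho_{s+1}}\right|\right\rceil,
\qquad
\eta_s=\frac{\mu\,\varepsilon_{s+1}}{(L+2\theta_{s+1})(\varepsilon_s+2\bar c)},
\end{equation}
where $\rho_{s+1}\in(0,1)$ is an upper bound on $\|\MM_{s+1}\|$.\footnote{The
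listing in \cite{efix} labels the penalty parameter of this loop $\theta_s$,
whereas the rule for $k(s)$ and the analysis there use $\theta_{s+1}$. We follow
the analysis. The proof of Theorem \ref{main} works with either label, as long
as $\rho_{s+1}$ bounds the norm of the matrix that is iterated.}
Since $\bu^{s+1}$ is the fixed point of S1, we have
$\mx^{s+1}-\bu^{s+1}=\MM_{s+1}^{k(s)}(\mx^s-\bu^{s+1})$. Also,
$\rho_{s+1}^{k(s)}\le\exp(-|\log\eta_s|)\le\eta_s$ and $\mu\le L$. Therefore
\begin{equation}\label{contr}
\|\mx^{s+1}-\bu^{s+1}\|\le\delta_s\|\mx^s-\bu^{s+1}\|,\qquad
\delta_s:=\frac{\varepsilon_{s+1}}{\varepsilon_s+2\bar c}.
\end{equation}
This is all we need to know about the algorithm.

\begin{te}\label{main}
Let A\ref{A1}--A\ref{A2} hold and let $k(s)$ be given by \eqref{ks}. For every
$\mx^0$, the sequence $\{\mx^s\}$ generated by EFIX-Q converges to the solution
$\mx^*$ of \eqref{cons}. In particular it is bounded, and $x_i^s\to y^*$ for
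every node $i$.
\end{te}

\begin{proof}
The blocks of $\mc-\BB\mx^*$ sum to $-\nabla f(y^*)=0$, so
$\mc-\BB\mx^*=\LL\mv$ for some $\mv$. Take $\mv$ of least norm and put
$\beta=L\|\mv\|/\mu$. Let $\md=\bu^s-\mx^*$. As $\LL\mx^*=0$, we have
$\AAA_s\md=\LL\mv$, that is,
\[
\BB\md=\LL(\mv-\theta_s\md).
\]
Since $\LL\succeq0$, this gives $(\mv-\theta_s\md)^T\BB\md\ge0$. Hence
$\theta_s\mu\|\md\|^2\le\mv^T\BB\md\le L\|\mv\|\|\md\|$, and so
\begin{equation}\label{bias}
\|\bu^s-\mx^*\|\le\beta/\theta_s .
\end{equation}
By \eqref{contr}, \eqref{bias} and the triangle inequality, the error
$e_s=\|\mx^s-\mx^*\|$ satisfies
\begin{equation}\label{rec}
e_{s+1}\le\delta_se_s+(1+\delta_s)\beta/\theta_{s+1}.
\end{equation}
If $\mc\ne0$, then $\delta_s\to0$, so $e_{s+1}\le e_s/2+o(1)$ for large $s$,
which forces $e_s\to0$. If $\mc=0$, then $\mx^*=0$ and $\beta=0$, so
\eqref{rec} says that $e_s/\varepsilon_s$ is nonincreasing. Again $e_s\to0$.
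\end{proof}

The proof of the main theorem is now complete. The vector $\mv$ plays the part
of a Lagrange multiplier, but it is fixed in advance by linear algebra, which
is why LICQ never comes up. Observe also that \eqref{rec} gives convergence for
any inner solver whose contraction factors satisfy $\limsup_s\delta_s<1$.

The rest of this section contains two supplements. The first is an explicit
error bound. Let $\lambda_2<1$ be the second largest modulus of an eigenvalue
of $W$, and put
\[
J=\sqrt{2Lf(0)},\qquad
K=\max\{1,\|\nabla\Phi_{\theta_0}(\mx^0)\|/\varepsilon_0\}.
\]
The induction below is the counterpart for distances of
\cite[Lemma 3.2]{efix}.

\begin{prop}\label{rate}
Under the assumptions of Theorem \ref{main}, for all $s\ge0$,
\[
\|\mx^s-\mx^*\|\le\frac{K\varepsilon_s}{\mu}
+\frac{LJ}{\mu(1-\lambda_2)\theta_s}.
\]
\end{prop}

\begin{proof}
We claim that $\mu\|\mx^s-\bu^s\|\le K\varepsilon_s$. For $s=0$ this follows
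from $\nabla\Phi_{\theta_0}(\mx^0)=\AAA_0(\mx^0-\bu^0)$. If it holds for $s$,
then \eqref{contr} and the bounds $\mu\|\bu^s\|,\,\mu\|\bu^{s+1}\|\le\bar c$
yield
\begin{equation}\label{ind}
\mu\|\mx^{s+1}-\bu^{s+1}\|\le\delta_s(K\varepsilon_s+2\bar c)
\le K\varepsilon_{s+1}.
\end{equation}
It remains to add \eqref{bias} and to estimate $\|\mv\|$. The nonzero
eigenvalues of $\LL$ are at least $1-\lambda_2$, and $\BB^2\preceq L\BB$. Thus
\[
(1-\lambda_2)^2\|\mv\|^2\le\|\nabla F(\mx^*)\|^2\le2LF(\mx^*)\le2Lf(0)=J^2 .
\qedhere
\]
\end{proof}

\begin{cor}\label{compl}
Put $C=J(3+2L/\mu)/(1-\lambda_2)$ and suppose in addition that
$\varepsilon_s\le\mu C/\theta_s$ for $s\ge1$. Then
$\|\mx^s-\mx^*\|\le(K+1)C/\theta_s$ for $s\ge1$. If $\theta_s=s$ for $s\ge1$,
every node is within $\epsilon$ of $y^*$ after
$\lceil(K+1)C\epsilon^{-1}\rceil$ outer iterations.
\end{cor}

\begin{proof}
The two terms in Proposition \ref{rate} are at most $KC/\theta_s$ and
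$C/\theta_s$.
\end{proof}

The tolerances recommended in \cite[(24)]{efix} are
\[
\varepsilon_s=\frac{\mu J}{(1-\lambda_2)\theta_s}
\left(1+\Big(1+\frac{L}{\mu}\Big)
\sqrt{4-\frac{2\mu L}{(\mu+L)\theta_s}}\right)\le\frac{\mu C}{\theta_s},
\]
so the corollary applies to them. If $\mx^0$ passes the test
$\|\nabla\Phi_{\theta_0}(\mx^0)\|\le\varepsilon_0$, then $K=1$ and we obtain
exactly the count of \cite[Corollary 3.1]{efix}.

The second supplement concerns the condition $\|\MM_s\|<1$ behind \eqref{ks}.
It fails for large $s$ unless all $w_{ii}$ are equal. Indeed,
$\DD_s^{-1}\AAA_s\to\HH:=\Delta^{-1}\LL$, where $\Delta$ is the diagonal part
of $\LL$. Take a consensus vector $\ma\ne0$. Then $\HH\ma=0$, while
$\mh:=\HH^T\ma=\LL\Delta^{-1}\ma\neq0$ if the $w_{ii}$ are not all equal. For
$\mz=\ma-t\mh$ with small $t>0$ we get
$\mz^T\HH\mz=-t\|\mh\|^2+t^2\mh^T\HH\mh<0$, so that
$\mz^T\MM_s\mz>\|\mz\|^2$ for all large $s$. The next lemma removes this
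restriction without changing formula \eqref{ks}.

\begin{lemma}\label{spec}
Under A\ref{A1}--A\ref{A2}, the spectral radius of $\MM_s$ is less than $1$.
Inequality \eqref{contr}, and with it all the results above, remains valid if
$\rho_{s+1}\in(0,1)$ bounds only the spectral radius of $\MM_{s+1}$.
\end{lemma}

\begin{proof}
Drop the index $s+1$. The matrix
$\DD^{1/2}\MM\DD^{-1/2}=\II-q\DD^{-1/2}\AAA\DD^{-1/2}$ is symmetric. Its
eigenvalues lie in $(-1,1)$, by \eqref{jor} and the bounds
$0\prec\AAA\preceq(L+2\theta)\II$ and $\DD\succeq\theta(1-\bar w)\II$. As the
diagonal entries of $\DD$ lie in $[\mu,L+2\theta]$, we obtain
\[
\|\MM^{k(s)}\|\le\|\DD^{-1/2}\|\,\|\DD^{1/2}\|\,\rho^{k(s)}
\le\frac{L+2\theta}{\mu}\,\eta_s=\delta_s . \qedhere
\]
\end{proof}

\section{EFIX-G: Strongly convex problems}

For costs that need not be quadratic, one more assumption is made.

\begin{ass}\label{A3}
Each $f_i$ is twice differentiable, and $\|\nabla^2f_i(y)\|\le L$ for all $y$.
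\end{ass}

Algorithm EFIX-G of \cite{efix} computes $\mx^s$, $s\ge1$, in the same way as
EFIX-Q, but with $\BB$ and $\mc$ replaced by
\[
\BB_s=\nabla^2F(\mx^{s-1}),\qquad
\mc_s=\BB_s\mx^{s-1}-\nabla F(\mx^{s-1}).
\]
In \eqref{ks}, the term $2\bar c$ becomes $\bar c_s+\bar c_{s+1}$, where
$\bar c_s=\|\mc_s\|$ for $s\ge1$ and $\bar c_0\ge0$ is arbitrary. With this
replacement and with $\bu^s=(\BB_s+\theta_s\LL)^{-1}\mc_s$, inequality
\eqref{contr} and Lemma \ref{spec} hold as before, since they use only
$\mu\II\preceq\BB_s\preceq L\II$. The following is \cite[Theorem 4.1]{efix}.

\begin{te}\label{gen}
Let A\ref{A1}--A\ref{A3} hold and let $\{\mx^s\}$ be generated by EFIX-G with
this choice of $k(s)$. If the sequence is bounded, all its accumulation points
are feasible for \eqref{cons}. If it converges, its limit is $\mx^*$.
\end{te}

\begin{proof}
Put $\bu^0=0$ and $K=\max\{1,\mu\|\mx^0\|/\varepsilon_0\}$. Since
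$\mu\|\bu^s\|\le\bar c_s$, the induction \eqref{ind}, with
$\bar c_s+\bar c_{s+1}$ in place of $2\bar c$, gives
$\mu\|\mx^s-\bu^s\|\le K\varepsilon_s\to0$. The equation defining $\bu^s$ reads
\[
\theta_s\LL\bu^s=-\nabla F(\mx^{s-1})-\BB_s(\bu^s-\mx^{s-1}).
\]
If $\{\mx^s\}$ is bounded, so is the right-hand side. Then $\LL\bu^s\to0$ and
hence $\LL\mx^s\to0$, which is the first claim. If $\mx^s\to\tilde\mx$, it
follows that $\tilde\mx=(y;\ldots;y)$ for some $y$, and the right-hand side
tends to $-\nabla F(\tilde\mx)$. The blocks of the left-hand side sum to zero,
so $\nabla f(y)=0$ and $y=y^*$.
\end{proof}

\section{Conclusions}

Exact convergence of EFIX-Q follows from the contraction \eqref{contr} and the
estimate \eqref{bias}, joined by the triangle inequality. This argument
dispenses with the general theory of penalty methods, excludes unbounded
iterates and applies to every starting point. By Lemma \ref{spec} it covers
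every network satisfying A\ref{A1}. The same contraction yields the complexity
bound for outer iterations and the theorem for EFIX-G, whose conclusion remains
conditional, as it is in \cite{efix}.

\begin{thebibliography}{99}

\bibitem{brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{dostal} Z. Dost\'al, On the penalty approximation of quadratic
programming problem, \emph{Kybernetika} 27 (1991), 151--154.

\bibitem{efix} D. Jakoveti\'c, N. Kreji\'c, N. Krklec Jerinki\'c, EFIX: Exact
fixed point methods for distributed optimization, arXiv:2012.05466, 2020.
Statement and equation numbers refer to the version of December 2020.

\bibitem{dinas} D. Jakoveti\'c, N. Kreji\'c, G. Malaspina, Distributed inexact
Newton method with adaptive step sizes, arXiv:2305.13985, 2023.

\bibitem{lm} E. G. Larsson, N. Michelusi, Unified analysis of decentralized
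gradient descent: a contraction mapping framework, arXiv:2503.14353, 2025.

\bibitem{li} H. Li, C. Fang, Z. Lin, Convergence rates analysis of the
quadratic penalty method and its applications to decentralized distributed
optimization, arXiv:1711.10802, 2017.

\bibitem{nocedal} J. Nocedal, S. J. Wright, \emph{Numerical Optimization},
2nd ed., Springer, 2006.

\bibitem{quli} G. Qu, N. Li, Harnessing smoothness to accelerate distributed
optimization, \emph{IEEE Trans. Control Netw. Syst.} 5 (2018), 1245--1260.

\bibitem{extra} W. Shi, Q. Ling, G. Wu, W. Yin, EXTRA: An exact first-order
algorithm for decentralized consensus optimization, \emph{SIAM J. Optim.} 25
(2015), 944--966.

\bibitem{vmd} L. Versini, P. Mangold, A. Dieuleveut, Tight analysis of
decentralized SGD: a Markov chain perspective, arXiv:2601.07021, 2026.

\bibitem{yuan} K. Yuan, Q. Ling, W. Yin, On the convergence of decentralized
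gradient descent, \emph{SIAM J. Optim.} 26 (2016), 1835--1854.

\end{thebibliography}

\end{document}
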